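# Avoiding Misspecification Amplification in Reinforcement Learning without Uniform Approximation or Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution shift can multiply the approximation error of a value function class by a coverage coefficient. Amortila, Cao and Krishnamurthy showed that this *misspecification amplification* is avoidable when the class approximates all of its Bellman backups uniformly over states. We ask how much of that hypothesis is needed. We study online reinforcement learning with horizon $H$, $A$ actions and pushforward coverability $C$. We assume only that one function in the class is within $\varepsilon$ of $Q^\star$ *on average over each single transition*, so it may be entirely wrong on an $\varepsilon$ fraction of observations.

For every integer $k$, we give an algorithm that uses $A^{O(k)}$ times polynomially many episodes and amplifies the error by roughly $C^{1/k}$. With a bounded number of actions, it attains error $O(H\varepsilon)$ from polynomially many episodes. We prove that this tradeoff is optimal up to constants in the exponents, and that amplification returns if the error is averaged over whole trajectories. When one-step error is measured in $L_p$, the amplification achievable with polynomially many episodes is $A^{\Theta(1/p)}$, regardless of coverage.

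## 1 Introduction

A reinforcement learning (RL) agent changes its own data distribution. An approximation that is accurate on past data can therefore be poor where the agent goes next. Most guarantees account for this by multiplying the approximation error by a structural parameter, such as the square root of the Bellman rank (Jiang et al., 2017). The resulting term does not shrink with more data, and it makes the guarantee vacuous in large problems.

Amortila, Cao and Krishnamurthy (2024) named this effect *misspecification amplification* and showed that it can be avoided. Under coverability, their disagreement-based regression yields asymptotic error $O(H\varepsilon)$. The result places two demands on the function class. The error $\varepsilon$ must be measured in the sup norm, and the class must be approximately closed under Bellman backups.

Both demands are severe when observations are rich. A network that misreads one image in a thousand has sup-norm error of order one, and closure can be destroyed by enlarging the class. On the other hand, the same authors note that amplification is unavoidable when error is averaged over a fixed data distribution. This paper studies the ground between these two notions of error.

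### 1.1 Contributions

We consider *one-step misspecification*: from every state and action, the error of some $\bar f\in\mathcal F$ relative to $Q^\star$ is small in $L_p$ over the next state. In a Block MDP, it suffices that $\bar f$ be accurate on most observations of each latent state. We assume an average-case form of pushforward coverability. We do not assume completeness, resets, or a model or decoder class.

1. **An algorithm.** For every $k$, we obtain suboptimality $O\big((CH^3/\alpha^2)^{1/(kp)}H\varepsilon\big)+\alpha$ from $\mathrm{poly}(A^k,C,H,1/\alpha,\log|\mathcal F|)$ episodes. A suitable $k$ removes all dependence on $C$ from the error while keeping the sample size polynomial.

2. **Matching lower bounds.** With $A^k/4$ episodes, amplification $C^{\Omega(1/k)}$ is necessary for $p=1$. Even in Block MDPs, constant amplification with polynomially many episodes requires $p=\Omega(\log A)$.

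3. **The need for one-step averaging.** If error is averaged over the trajectories of the policies induced by $\mathcal F$, amplification $\widetilde\Omega(\sqrt C)$ is necessary even with two actions.

For learners with polynomial sample complexity, these results give the following picture.

| Error measured in | Amplification |
|---|---|
| one-step $L_p$, with $p\gtrsim\log A$ | $\Theta(1)$ |
| one-step $L_p$, in general | $O(A^{\gamma/p})$ for any fixed $\gamma>0$, but not $O(A^{o(1)/p})$ |
| on-policy $L_1$ | $\widetilde\Omega(\sqrt C)$ |

## 2 Misspecified reinforcement learning under pushforward coverability

Consider an episodic MDP with countable state space $\mathcal S$, action set $\mathcal A$ of size $A\ge2$, transitions $P_h$, rewards $r_h=R_h(s_h,a_h)\ge0$ with $\sum_{h=1}^H r_h\le1$, and a fixed initial state $s_1$. Let $P_0$ be the point mass at $s_1$. Policies may be randomized and history dependent. We write $J(\pi)$ for expected total reward, $d_h^\pi$ for the law of $s_h$, and $\pi^\star,Q^\star,V^\star$ for an optimal policy and its value functions.

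The learner has a finite class $\mathcal F$ of tuples $f=(f_h)_{h\le H}$ with $f_h:\mathcal S\times\mathcal A\to[0,1]$. Put $V_h^f(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$. We say that $f$ *recommends* its greedy action $\pi_h^f(s)$, with ties broken by a fixed rule.

**Assumption 2.1 (Pushforward coverability).** There are $C\ge1$, $\eta\ge0$ and unknown distributions $\mu_2,\dots,\mu_H$ such that, for every policy $\pi$ and every $h\ge2$,
$$\mathbb P^\pi\big[P_{h-1}(s_h\mid s_{h-1},a_{h-1})>C\mu_h(s_h)\big]\le\eta .$$

The case $\eta=0$ is the usual condition (Amortila, Foster and Krishnamurthy, 2024; Mhammedi et al., 2024). It holds with $C=S$ in a Block MDP with $S$ latent states: take $\mu_h$ to be the average emission distribution. It holds with $C=2d$ when transitions have rank $d$: average the transition distributions in a 2-approximate barycentric spanner. This case implies coverability with coefficient $CA$, so it is stronger than the structural condition of Amortila, Cao and Krishnamurthy.

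For $g:\mathcal S\to\mathbb R$ and $p\in[1,\infty]$, define the *one-step norm*
$$\|g\|_{h,p}=\sup_{s,a}\|g\|_{L_p(P_{h-1}(\cdot\mid s,a))},$$
where the supremum is over pairs reachable at step $h-1$.

**Assumption 2.2 (One-step $L_p$-misspecification).** There is $\bar f\in\mathcal F$ whose error $\Delta_h(s)=\max_a|\bar f_h(s,a)-Q_h^\star(s,a)|$ satisfies $\|\Delta_h\|_{h,p}\le\varepsilon$ for all $h$.

We measure amplification relative to $H\varepsilon$, since that much loss can occur without any shift. To see this, draw each new state uniformly from a huge set, and let one of two actions, chosen at random for each state, pay $2\varepsilon\le1/H$. The constants $(2(H-h)+1)\varepsilon$ are uniformly $\varepsilon$-close to $Q_h^\star$, yet every learner loses $\varepsilon$ in expectation at each unseen state.

### 2.1 Misspecification amplification under on-policy error

A weaker requirement than Assumption 2.2 is that $\mathbb E^{\pi^f}[\Delta_h(s_h)]\le\varepsilon$ for all $f\in\mathcal F$ and all $h$. The robust version of OLIVE (Jiang et al., 2017) tolerates this kind of error, at the price of the square root of the Bellman rank. Up to horizon factors, that price is necessary in Block MDPs.

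**Proposition 2.1 (On-policy error is amplified).** For every $H\ge3$ and prime $q$, there are a class with $|\mathcal F|=2^H$ and a family of Block MDPs with $A=2$, $C=2q^2$ and $\eta=0$, each having on-policy error at most $H/q$. Every learner that uses at most $2^H/4$ episodes has expected suboptimality at least $1/2$ on some member of the family.

Taking $H=\lceil\log^2q\rceil$ shows that polynomial-sample learners suffer amplification $\widetilde\Omega(\sqrt C)$. The proof is in Appendix B.

### 2.2 Main result: Relay policies

Following one function for a whole episode tests only the functions that agree with it at every step. These may be an $A^{-H}$ fraction of the class. We would rather hand control, from time to time, to a random member of a large group of functions that promise at least as much value. Pushforward coverability suggests using the top $1/\Gamma$ fraction, for some $\Gamma$ polynomial in $C$.

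Choosing this group at a single state invites the winner's curse. If $\varepsilon>1/\Gamma$, the group may consist entirely of functions that misread that state. We therefore spread the selection over $k$ consecutive states, keeping a $\Gamma^{-1/k}$ fraction at each. Only the last selection can bias the error at the state where control changes hands, because the earlier ones were made before that state was drawn.

Fix an integer $k\ge1$, an accuracy $\alpha\in(0,1)$ and tolerances $\varepsilon_\infty,\varepsilon_1\in[0,1]$. Set
$$\beta=\frac{\alpha}{18H},\qquad \Gamma=\frac{8HC}{\beta^2},\qquad \Lambda=\Gamma^{1/k},\qquad B=\frac{2A^{4k}\Gamma^2}{\beta}.$$
Split the horizon into $M=\lceil H/k\rceil$ blocks, with block $m$ starting at step $h_m=(m-1)k+1$.

**Tournaments.** A tournament in block $m$ has a *pool* $G\subseteq\mathcal F$ and an *incumbent* $f$. It starts with $\nu=\mathrm{Unif}(G)$ and does the following at each step $h$ of the block.

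1. After observing $s_h$, choose $t\in\mathbb R$ and $u\in[0,1]$ by a fixed rule so that
$$\theta_h(g)=\mathbf 1\{V_h^g(s_h)>t\}+u\,\mathbf 1\{V_h^g(s_h)=t\}$$
has mean $1/\Lambda$ under $\nu$. Let $\nu^+$ be the distribution $\Lambda\theta_h\nu$.
2. With probability $1-\theta_h(f)$, the incumbent *loses* and the tournament ends. Draw a new incumbent from $\nu^+$, and follow its recommendations from step $h$ to the end of the block.
3. Otherwise the incumbent *wins*, and we play $a_h=\pi_h^f(s_h)$. Let $y_h$ be the $\nu^+$-mass of the functions that recommend $a_h$. Replace $\nu$ by $\nu^+$ conditioned on this set.

The tournament stops and is said to *stall* if the incumbent wins $k$ times, or if the product of the $y_h$ in this block falls below $1/(A^k\Gamma)$. Let $\mathrm{stall}_m(G,f,s)$ be the probability of stalling when $s_{h_m}=s$.

**Relay policies.** Given pools $G_1\subseteq\dots\subseteq G_M=W$, the *relay policy* draws an incumbent uniformly from $G_1$. In each block $m$, it runs a tournament between the current incumbent and the pool $G_m$. Let $\mathsf f_h$ be the incumbent that chooses $a_h$.

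The *record* of an episode consists of its states, actions, rewards, wins and losses. It omits the identity of the incumbent. Let $\rho_h$ be the law of $\mathsf f_h$ given the record through $a_h$, with $\rho_0=\mathrm{Unif}(G_1)$. Bayes' rule computes this law without knowledge of the MDP: reset to $\nu^+$ after a loss, reweight by $\theta_h$ after a win, and condition on recommending each action played.

The policy *gives up* at step $h$ if a tournament stalls there or if $\max_f\rho_h(f)>B/|W|$. It then plays a fixed action for the remaining steps. Let $I_h$ indicate that it has not given up at or before step $h$, with $I_0=1$.

**The test statistic.** Let $\nu_h$ be the distribution $\nu$ on arrival at step $h$, or zero if the tournament of that block has ended. It is determined by the record through $a_{h-1}$. For $f\in W$, define
$$D_h(f)=V_h^f(s_h)-r_h-V_{h+1}^f(s_{h+1})-\varepsilon_\infty,\qquad b_h(f)=I_{h-1}\big(\rho_{h-1}(f)+\Lambda\nu_h(f)\big),$$
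$$X(f)=\sum_{h=1}^H\big(I_h\,\rho_h(f)\,D_h(f)-\varepsilon_1\,b_h(f)\big).$$
The first term measures how much $f$ overpromises while in control. The second is an allowance for error, fixed before $s_h$ is seen.

**The algorithm.** RELAY maintains a version space $\mathcal V$, initially $\mathcal F$, and lists of policies $\Psi_2,\dots,\Psi_M$, initially empty. Every estimate below uses fresh episodes. Each round has four stages.

1. *Target.* Let $v$ be the largest multiple of $\alpha/8$ for which $W=\{f\in\mathcal V:V_1^f(s_1)\ge v\}$ is nonempty. Put $n=|W|$.
2. *Build pools.* Set $G_M=W$. For $m=M,\dots,2$, estimate
$$z_m(f)=\sum_{\pi'\in\Psi_m}\mathbb E^{\pi'}\big[\mathrm{stall}_m(G_m,f,s_{h_m})\big]$$
to within $\beta$ for all $f\in G_m$. Let $G_{m-1}$ consist of those whose estimate is at most $2\beta$. Let $\pi$ be the resulting relay policy.
3. *Explore.* For each $m\ge2$, estimate to within $\beta$ the probability that $\pi$ stalls in block $m$. If some estimate exceeds $6\beta$, add $\pi$ to that list $\Psi_m$ and start a new round.
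4. *Test.* Run $\pi$ to obtain empirical means $\widehat X(f)$ within $\alpha/(8n)$ of $\mathbb E^\pi X(f)$ for all $f\in W$. If $\sum_{f\in W}\widehat X(f)\le\alpha/4$, output $\pi$. Otherwise delete from $\mathcal V$ every $f\in W$ with $\widehat X(f)>\alpha/(8n)$.

The guarantee needs only a one-sided condition on Bellman residuals. With $a=\pi^f_h(s)$, let
$$e_h^f(s)=V_h^f(s)-R_h(s,a)-\mathbb E\big[V^f_{h+1}(s_{h+1})\mid s_h=s,a_h=a\big].$$
Call $f$ *valid* if $\|(e_h^f-\varepsilon_\infty)_+\|_{h,1}\le\varepsilon_1$ for all $h$.

**Theorem 2.1 (Main result for RELAY).** Fix $\delta\in(0,1)$. Suppose that Assumption 2.1 holds with $\eta\le\alpha/(18H)$ and that $\mathcal F$ contains a valid function. With probability at least $1-\delta$, RELAY stops within
$$(A^kCH/\alpha)^{O(1)}\log^2(2|\mathcal F|/\delta)$$
episodes, and its output satisfies, for every valid $f\in\mathcal F$,
$$J(\hat\pi)\ge V_1^f(s_1)-H\varepsilon_\infty-(1+\Lambda)H\varepsilon_1-\alpha .$$
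The exponent $O(1)$ is an absolute constant.

Two corollaries follow; their proofs are in Appendix A.

**Corollary 2.1 (Episodes versus amplification).** Under Assumptions 2.1 and 2.2 with $\eta\le\alpha/(18H)$, suitable tolerances give, with the same probability and number of episodes,
$$J(\pi^\star)-J(\hat\pi)\le4\big(1+\Gamma^{1/k}\big)^{1/p}H\varepsilon+\alpha .$$

**Corollary 2.2 (No amplification by coverage).** Under the same assumptions, for every $\gamma\in(0,1]$ there is a choice of $k$ for which $(ACH/\alpha)^{O(1/\gamma)}\log^2(2|\mathcal F|/\delta)$ episodes give, with probability at least $1-\delta$,
$$J(\pi^\star)-J(\hat\pi)\le8A^{\gamma/p}H\varepsilon+\alpha .$$

**Constant amplification.** The error in Corollary 2.2 is $O(H\varepsilon)+\alpha$ whenever $p\gtrsim\log A$. With a bounded number of actions, this includes $p=1$. In a Block MDP, the value class may then misread a fraction of order $1/H$ of each latent state's observations, however many latent states there are.

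**Uniform error.** For $p=\infty$, the function $\bar f$ is valid with tolerances $(2\varepsilon,0)$. Taking $k=1$ gives error $(2H+1)\varepsilon+\alpha$. Longer tournaments are needed only for average error.

**Unknown misspecification.** Validity is monotone in both tolerances. One can run RELAY on a grid of tolerances with spacing $\alpha/((2+\Lambda)H)$, stop any run that exhausts its budget or its version space, and select among the outputs by Monte Carlo evaluation. This costs a polynomial factor in episodes and replaces $\alpha$ by $3\alpha$.

## 3 Proof of Theorem 2.1

We first show that a typical member of a pool rarely stalls. Coverability then transfers this property to the incumbents that actually arise. Next we show that the test spares valid functions and detects a poor policy. Finally we count episodes. Until that count, we assume that all estimates have their stated accuracy.

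### Step 1: A typical incumbent rarely stalls

**Lemma 3.1 (Small likelihoods are rare).** Suppose that at most $\ell$ outcomes are revealed in sequence, each taking at most $A$ values. Other information may be revealed between them. Let $p_i$ be the conditional probability of the realized $i$th outcome given everything revealed before it. Then, for $y>0$,
$$\mathbb P[\exists i:\ p_1\cdots p_i<y]\le A^\ell y.$$

*Proof.* The conditional mean of $1/p_i$ is at most $A$. Hence $\prod_{l\le i}(Ap_l)^{-1}$ is a nonnegative supermartingale that starts at one. On the stated event it exceeds $A^{-\ell}/y$, and Ville's maximal inequality gives the bound. ∎

**Lemma 3.2 (Average stalling).** For every block $m$, nonempty pool $G$ and state $s$,
$$\mathbb E_{f\sim\mathrm{Unif}(G)}\,\mathrm{stall}_m(G,f,s)\le2/\Gamma .$$

*Proof.* Draw $f\sim\mathrm{Unif}(G)$. We claim that, while the tournament continues, the law of $f$ given the record is $\nu$. This holds initially. A win changes the law to $\nu^+$, and observing the action conditions it exactly as the tournament conditions $\nu^+$. The next state is independent of $f$ given the current state and action, so the claim follows by induction.

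Each step is therefore won with conditional probability $1/\Lambda$, and $k$ wins have probability at most $\Lambda^{-k}=1/\Gamma$. After a win, the realized action has conditional probability $y_h$. By Lemma 3.1, the product of the $y_h$ falls below $1/(A^k\Gamma)$ with probability at most $1/\Gamma$. ∎

### Step 2: The lists stay short and the pools stay large

The next lemma is the only use of Assumption 2.1.

**Lemma 3.3 (Coverage).** In every round, $|\Psi_m|\le2C/\beta$ and $|G_m|\ge n/2$ for all $m$.

*Proof.* We argue by induction on rounds. Suppose first that $|\Psi_m|\le2C/\beta$. By Lemma 3.2, the mean of $z_m$ over $G_m$ is at most $4C/(\beta\Gamma)=\beta/(2H)$. Every $f\in G_m\setminus G_{m-1}$ has $z_m(f)>\beta$. By Markov's inequality, at most a $1/(2H)$ fraction is dropped in each block. Thus every pool has size at least $n/2$.

Now suppose that $\pi$ is added to $\Psi_m$, so that it stalls in block $m$ with probability greater than $5\beta$. Write $h=h_m$, and let $\bar d=\sum_{\pi'\in\Psi_m}d_h^{\pi'}$ before the addition. Call the transition into $s_h$ *regular* if $P_{h-1}(s_h\mid s_{h-1},a_{h-1})\le C\mu_h(s_h)$. Irregular transitions have probability at most $\eta\le\beta$.

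If $\pi$ has not given up before block $m$, its incumbent $f$ was drawn in block $m-1$. Hence $f\in G_{m-1}$ and $z_m(f)\le3\beta$. Condition on $f$ and the record through $a_{h-1}$. The probability of making a regular transition to a state with $\bar d(s_h)\ge C\mu_h(s_h)$ and then stalling is at most
$$\sum_s\bar d(s)\,\mathrm{stall}_m(G_m,f,s)=z_m(f)\le3\beta .$$
It follows that
$$\mathbb P^\pi\big[\text{the transition is regular and }\bar d(s_h)<C\mu_h(s_h)\big]>\beta. \tag{1}$$

We finish with the burn-in argument of Xie et al. (2023). Let $\pi^1,\pi^2,\dots$ be the policies added to $\Psi_m$ so far. Let $\tilde d^i(s)$ be the probability that $\pi^i$ reaches $s_h=s$ by a regular transition. Then $\tilde d^i(s)\le\min\{d_h^{\pi^i}(s),C\mu_h(s)\}$. For every $s$,
$$\sum_i\tilde d^i(s)\,\mathbf 1\Big\{\sum_{l<i}d_h^{\pi^l}(s)<C\mu_h(s)\Big\}\le2C\mu_h(s).$$
Indeed, the last term whose indicator is one is at most $C\mu_h(s)$, and the earlier terms sum to less than $C\mu_h(s)$. Summing over $s$ and using (1) gives $\beta|\Psi_m|\le2C$. ∎

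**Lemma 3.4 (Boundedness).** In every round that reaches the test stage, $|X(f)|\le5HB/n$ for all $f\in W$, and $\pi$ gives up with probability at most $\alpha/2$.

*Proof.* Before a stall, $\nu_h$ has been updated at most $k-1$ times, and the product of the corresponding $y$'s is at least $1/(A^k\Gamma)$. Thus
$$\nu^+(f)\le\Lambda\nu_h(f)\le\frac{\Lambda^kA^k\Gamma}{|G_m|}\le\frac{2A^k\Gamma^2}{n}=\beta A^{-3k}\,\frac Bn. \tag{2}$$
We also have $I_h\rho_h(f)\le B/n$ for $0\le h\le H$. Hence $b_h(f)\le2B/n$, and $|D_h(f)|\le3$ gives the first claim.

Each block stalls with probability at most $7\beta$. For $m\ge2$ this follows from the exploration stage, and for $m=1$ from Lemma 3.2.

There are at most $M+1\le2H$ incumbents. Each is drawn from a law bounded by the right side of (2). Until it is replaced or the policy gives up, it produces at most $2k$ actions and $k$ win/loss outcomes. Its posterior equals its initial law, multiplied by likelihoods that are at most one, and divided by the conditional probabilities of these outcomes given the record. The posterior can exceed $B/n$ only if the product of those probabilities is below $\beta A^{-3k}$. By Lemma 3.1, this has probability at most $\beta$ for each incumbent.

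The total probability of giving up is at most $7H\beta+2H\beta=\alpha/2$. ∎

### Step 3: Analysis of the test

**Lemma 3.5 (Soundness and progress).** In every round that reaches the test stage:

(a) $\mathbb E^\pi X(f)\le0$ for every valid $f\in W$;

(b) $\sum_{f\in W}\mathbb E^\pi X(f)\ge v-J(\pi)-H\varepsilon_\infty-(1+\Lambda)H\varepsilon_1-\alpha/2$.

*Proof.* (a) If $\rho_h(f)>0$, then $f$ recommends $a_h$. Averaging over $s_{h+1}$ gives
$$\mathbb E[I_h\rho_h(f)D_h(f)]=\mathbb E\big[I_h\rho_h(f)\,(e_h^f(s_h)-\varepsilon_\infty)\big]\le\mathbb E\big[I_{h-1}\rho_h(f)\,(e_h^f(s_h)-\varepsilon_\infty)_+\big].$$
Condition on $s_h$ and the record through $a_{h-1}$. The conditional mean of $\rho_h(f)$ is the conditional probability that $\mathsf f_h=f$. For this to happen, $f$ must either be the previous incumbent, whose law is still $\rho_{h-1}$, or be drawn from $\nu^+\le\Lambda\nu_h$. The right side is therefore at most
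$$\mathbb E\big[b_h(f)\,(e_h^f(s_h)-\varepsilon_\infty)_+\big].$$
Since $b_h(f)$ is determined before $s_h$ is drawn, validity bounds this by $\varepsilon_1\mathbb E[b_h(f)]$. Summing over $h$ proves (a).

(b) Given the record through $a_h$, the incumbent has law $\rho_h$ and is independent of $s_{h+1}$. Also $\sum_fb_h(f)\le1+\Lambda$. Hence
$$\sum_{f\in W}\mathbb EX(f)\ge\mathbb E\sum_hI_hD_h(\mathsf f_h)-(1+\Lambda)H\varepsilon_1 .$$
A losing incumbent has value at most the cutoff $t$, and its successor has value at least $t$. So $V_h^{\mathsf f_h}(s_h)\ge V_h^{\mathsf f_{h-1}}(s_h)$ whenever $h\ge2$ and $I_h=1$. Let $\tau=\sum_{h=1}^HI_h$. Telescoping, and using $V_1^{\mathsf f_1}(s_1)\ge v$, gives
$$\sum_{h\le\tau}\Big(V_h^{\mathsf f_h}(s_h)-r_h-V_{h+1}^{\mathsf f_h}(s_{h+1})\Big)\ge v-\sum_{h=1}^Hr_h-\mathbf 1\{\tau<H\}.$$
This also holds for $\tau=0$, because $v\le1$. Taking expectations and applying Lemma 3.4 proves (b). ∎

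### Step 4: Analysis of RELAY

**Accuracy.** By Lemma 3.5(a), no valid $f$ is ever deleted. Hence $v\ge V_1^f(s_1)-\alpha/8$ in every round. When the algorithm outputs a policy, $\sum_f\mathbb E^\pi X(f)\le\alpha/4+\alpha/8$. Lemma 3.5(b) now gives the bound in the theorem.

**Rounds.** Put $N=2C/\beta$. At most $HN$ rounds end in the exploration stage. If a test does not produce an output, then $\sum_f\widehat X(f)>\alpha/4$. The retained functions contribute at most $\alpha/8$ in total, and each deleted function contributes at most $5HB/n$. So at least an $\alpha/(40HB)$ fraction of $W$ is deleted. The target $v$ never increases and takes at most $1+8/\alpha$ values. The number of rounds is therefore at most
$$R=1+HN+(1+8/\alpha)\big(1+40HB\log|\mathcal F|/\alpha\big).$$

**Episodes.** To estimate a term of $z_m(f)$, roll in with $\pi'$ and take uniformly random actions in block $m$. Replay the tournament along this trajectory as if every step were won. The quantities $\theta_h$ and $y_h$ in this replay do not depend on the incumbent. If the stalling rule first applies after $i$ steps, record
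$$A^i\prod_{h=h_m}^{h_m+i-1}\theta_h(f)\,\mathbf 1\{\pi_h^f(s_h)=a_h\},$$
and otherwise record zero. By importance weighting, this is an unbiased estimate in $[0,A^k]$, simultaneously for all $f$.

Let $L=\log(8RHN|\mathcal F|/\delta)$. By Hoeffding's inequality, $O(A^{2k}N^2L/\beta^2)$ episodes estimate each term to within $\beta/N$. There are at most $HN$ terms per round. The exploration stage needs $O(L/\beta^2)$ episodes, and by Lemma 3.4 the test needs $O(H^2B^2L/\alpha^2)$.

These bounds apply as long as all earlier estimates were accurate. A union bound over the first inaccurate estimate shows that all are accurate with probability at least $1-\delta$. Multiplying the cost of a round by $R$ completes the proof. ∎

## 4 The price of many actions

The dependence on $A$ in Corollary 2.2 could appear to be an artifact of importance weighting. The following theorem shows that every learner incurs it.

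**Theorem 4.1 (Lower bounds).** Let $k\ge2$ and let $q\ge32k^3$ be prime. In each of the following cases, there are a class with $|\mathcal F|=A^k$ and a family of MDPs with $H=k$ that satisfy Assumptions 2.1 and 2.2.

(i) $A=C=q^{2k}$, $p=1$, and $\varepsilon=\eta=\sqrt{8k^3}\,C^{-1/(4k)}$.

(ii) $A=q^{k^2}$, $C=A^2$, $\eta=0$, and $\varepsilon=(k^2A^{-1/k^2})^{1/p}$ for any $p\in[1,\infty)$. These are Block MDPs with at most $C$ latent states per step.

In both cases, every learner that uses at most $A^k/4$ episodes has expected suboptimality at least $1/2$ on some member of the family.

**The tradeoff is tight.** Consider the regime with $A=C$, $p=1$, $\eta\le\varepsilon$ and $H,1/\varepsilon,\log|\mathcal F|\le C$. Corollary 2.1 with $\alpha=18H\varepsilon$ gives amplification $O(C^{O(1/k)})$ from $C^{O(k)}$ episodes. For fixed $k$, part (i) forces amplification $\Omega(C^{1/(4k)})$ with $C^k/4$ episodes. Thus, for every sufficiently large constant $k$, the optimal amplification with $C^k$ episodes is $C^{\Theta(1/k)}$.

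**The critical moment is $\log A$.** Given any polynomial bound on the number of episodes, choose a constant $k$ large enough that the bound is below $A^k/4$ in part (ii). The amplification is then $\Omega(A^{1/(k^2p)})$. Together with Corollary 2.2, this shows that constant amplification is achievable with polynomially many episodes exactly when $p=\Omega(\log A)$.

The constructions, given in Appendix B, hide one rewarding action sequence. Each state displays a fresh random fingerprint of the actions taken so far. A function can use the fingerprint to check, with small error, whether its own sequence is being followed. The learner already knows its actions, so it learns nothing from the fingerprint.

## 5 Related work

**Misspecification amplification.** The closest work is Amortila, Cao and Krishnamurthy (2024), which poses the question studied here. Their online theorem gives $\sqrt T$ regret plus an unamplified error term, under coverability and uniform approximate completeness. Ours uses pushforward coverability, but needs neither uniform approximation nor completeness. Du et al. (2020) and Lattimore et al. (2020) show that amplification is necessary for linear features in the absence of coverage. For regression, Maran and Szepesvári (2026) describe the amplification of least squares through Lebesgue constants, and Li, Han and Jun (2026) study optimal approximation factors.

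**Weaker notions of error.** OLIVE (Jiang et al., 2017) needs no completeness and tolerates average Bellman error $\varepsilon$, with loss of order $H\sqrt d\,\varepsilon$ at Bellman rank $d$. Our outer loop borrows its pattern of optimism and elimination. Li and Yang (2024) bound moments of the error under each policy and obtain error terms polynomial in the dimension. For a known state aggregation, Dong et al. (2019) and Agarwal et al. (2020) avoid dependence on the number of aggregate states, using uniform error within each aggregate.

**Learning without completeness.** Xie and Jiang (2021) introduced a pushforward condition to learn from offline data under realizability alone; their approximation term is amplified by the coverage coefficient. Mhammedi et al. (2024) dispense with completeness by using resets. Amortila, Foster, Jiang, Krishnamurthy and Mhammedi (2024) handle pushforward coverable latent dynamics online, given model and decoder classes. With only a policy class, Sekhari et al. (2021) prove lower bounds exponential in the rank.

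**Techniques.** Switching to a policy that promises more value is the idea behind generalized policy improvement (Barreto et al., 2017). Repeatedly keeping a top fraction recalls successive halving (Karnin et al., 2013), although here it takes place within one episode and serves to limit selection bias. Our lower bounds combine classical polynomial fingerprinting (Kushilevitz and Nisan, 1997) with the hiding of latent states behind random labels, as in Foster et al. (2022).

## 6 Discussion

Under pushforward coverability, avoiding amplification requires neither uniform approximation nor completeness. It is enough to control moments of order $\log A$ over single transitions, and that order cannot be lowered.

Our results have several limitations. The polynomial in Theorem 2.1 is large, and we do not obtain $\sqrt T$ regret. The algorithm enumerates $\mathcal F$. We also do not treat plain coverability. Finally, the tight bound in Theorem 4.1(i) uses $\eta=\varepsilon$. For $\eta=0$, our results place the optimal exponent between orders $1/k^2$ and $1/k$, and we do not know which is correct.

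## Appendix A: Proofs of the corollaries

**Proof of Corollary 2.1.** We have $|V_h^{\bar f}-V_h^\star|\le\Delta_h$. Hence $V_1^{\bar f}(s_1)\ge J(\pi^\star)-\varepsilon$, and the Bellman equation for $Q^\star$ gives
$$e_h^{\bar f}(s)\le\Delta_h(s)+\varepsilon .$$
If $p=\infty$ or $\varepsilon=0$, use the tolerances $(2\varepsilon,0)$. Otherwise put $c=(1+\Lambda)^{1/p}\varepsilon$. Since $(x-c)_+\le x^p/c^{p-1}$ for $x\ge0$,
$$\|(\Delta_h-c)_+\|_{h,1}\le\varepsilon^p/c^{p-1}=c/(1+\Lambda).$$
So $\bar f$ is valid with $\varepsilon_\infty=c+\varepsilon$ and $\varepsilon_1=c/(1+\Lambda)$. If a tolerance exceeds one, the corollary is trivial. Otherwise Theorem 2.1 bounds the suboptimality by $\varepsilon+H(c+\varepsilon)+Hc+\alpha\le4Hc+\alpha$. ∎

**Proof of Corollary 2.2.** Take $k=\lceil\log\Gamma/(\gamma\log A)\rceil$. Then $\Lambda\le A^\gamma$ and $A^k\le A\Gamma^{1/\gamma}$. Substitute these bounds into Corollary 2.1. ∎

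## Appendix B: Proofs of the lower bounds

All three constructions are finite MDPs $M_j$ indexed by a secret $j\in\mathcal A^H$. A state after the first is a pair $(x,z)$ of a visible part and a hidden part. The hidden part records, among other things, whether the episode is *alive*, meaning that $a_{<h}=j_{<h}$. The only reward is one, paid at the last step if $a_{1:H}=j$. Thus $J(\pi^\star)=1$ and
$$Q_h^\star(s,a)=\mathbf 1\{\text{alive}\}\,\mathbf 1\{a=j_h\}.$$
Each construction specifies when $x_h$ *matches* $j$, and the initial state always matches. A match at a state that is not alive is *false*. Unless stated otherwise, $\mathcal F=\{f^j\}_{j\in\mathcal A^H}$ with
$$f_h^j(s,a)=\mathbf 1\{x_h\text{ matches }j\}\,\mathbf 1\{a=j_h\},$$
and $\bar f=f^j$ in $M_j$.

**Lemma B.1 (Hiding).** Suppose that $A^H\ge8$ and that, for policies that see only visible parts, the law of $x_h$ given $(x_{<h},a_{<h})$ does not depend on $j$. Then there is a family of Block MDPs, with latent dynamics $M_j$ and with $x$ still visible, on which every learner using $T\le A^H/4$ episodes has worst-case expected suboptimality at least $1/2$.

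*Proof.* Let $Z$ be a common finite set of hidden values. For each step $h\ge2$, partition a set of $K$ labels into $|Z|$ equal cells. Replace $z$ by a uniformly random label from its cell. Every choice of $j$ and partitions gives a Block MDP. Choose both uniformly, and regard one run of the output policy as episode $T+1$.

A label repeats at some step with probability at most $H(T+1)^2|Z|/K$. Until that happens, symmetry makes each label uniform among the unused ones, whatever the hidden states are. As $K\to\infty$, the interaction therefore converges in total variation, uniformly over learners, to one with independent uniform labels.

In that interaction, the learner's observations do not depend on $j$ until it first plays $j$. It does so with probability at most $(T+1)/A^H\le3/8$. Hence $\mathbb EJ(\hat\pi)\le1/2$ for large $K$. ∎

The labels do not affect approximation errors. Moreover, given any set of at most $C$ latent states, let $\mu_h$ be their average emission distribution. Then all transitions into that set are regular in the sense of Lemma 3.3.

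**Proof of Proposition 2.1.** Let $\mathcal A=\{0,1\}$. The first transition draws a uniform $\sigma\in\mathbb F_q$, and
$$x_h=\Big(\sigma,\ \sum_{i<h}a_i\sigma^{i-1}\Big).$$
This matches $j$ if its second coordinate equals $\sum_{i<h}j_i\sigma^{i-1}$. The hidden part is the alive bit, so there are at most $2q^2$ latent states.

Set $f_h^j(s,j_h)=1/q$ rather than zero at states that do not match. Then $\pi^{f^j}$ always plays the sequence $j$. Under any fixed action sequence, a false match requires $\sigma$ to be a root of a nonzero polynomial of degree at most $H-2$. The on-policy error is therefore at most $(H-2)/q+1/q\le H/q$. Lemma B.1 completes the proof. ∎

**Proof of Theorem 4.1(ii).** Identify actions with polynomials over $\mathbb F_q$ of degree less than $k^2$. The visible part $x_h$ contains, for each $i<h$, an independent uniform point on the graph of $a_i$. It matches $j$ if each point lies on the graph of the corresponding $j_i$. Its law does not depend on $j$.

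The MDP $M_j$ generates these points as follows. At the first wrong action, it stores the index $i^\star$ and the action $a_{i^\star}$. Points for the correct prefix and for index $i^\star$ are drawn when they are displayed. When an action $a_i$ with $i>i^\star$ is played, its points for all later steps are drawn and stored, and the action itself is forgotten.

A latent state holds at most $\binom k2$ points, including the visible ones. The number of latent states per step is thus at most $kA\,q^{k(k-1)}\le A^2$.

Alive states always match, so $\Delta_h$ is the indicator of a false match. A false match requires the freshly drawn point for $i^\star$ to lie on two distinct polynomials of degree less than $k^2$. From any state and action, this has probability at most $k^2/q$. Hence $\|\Delta_h\|_{h,p}\le(k^2/q)^{1/p}$, and Lemma B.1 applies. ∎

**Proof of Theorem 4.1(i).** Identify actions with polynomials of degree less than $2k$, and encode a prefix by
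$$\phi_{a_{<h}}(\sigma)=\sum_{i<h}\sigma^{2k(i-1)}a_i(\sigma).$$
The encodings of distinct prefixes of equal length agree on at most a $\kappa=2k^2/q$ fraction of $\mathbb F_q$. Our parameters satisfy $\varepsilon^2=4k\kappa$ and $\varepsilon\le1/2$.

Let $\lambda_h(\cdot\mid a_{<h})$ output a blank symbol with probability $\varepsilon$, and otherwise a uniform point on the graph of $\phi_{a_{<h}}$. An output matches $j$ if it is a point on the graph of $\phi_{j_{<h}}$. Let $\lambda_h^j$ be the same law with every false match replaced by a blank. Define
$$\ell_h=\prod_{t=2}^h\frac{\lambda_t^j(x_t\mid a_{<t})}{\lambda_t(x_t\mid a_{<t})},\qquad w_h=\frac{1-(1-\varepsilon)\ell_h}{\varepsilon}.$$
Each factor is at most $1+\kappa/\varepsilon$, so $0\le\ell_h\le e^{\varepsilon/4}\le1+\varepsilon/2$. Consequently $1/2\le w_h\le1/\varepsilon$. Both $\ell_h$ and $w_h$ are martingales under $\lambda$, and both start at one.

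At its first transition, $M_j$ selects one of two hidden modes.

- *Small mode, with probability $1-\varepsilon$.* Draw independent uniform seeds $\sigma_2,\dots,\sigma_k\in\mathbb F_q$. For each future step $t$, store $\sigma_t$ and the running value of $\phi$ at $\sigma_t$. At step $h$, use the stored pair and the alive bit to emit $x_h\sim\lambda_h^j$, with a fresh coin for the blank. This mode has at most $2(q^2+1)q^{2(k-2)}\le C$ latent states per step.
- *Large mode, with probability $\varepsilon$.* Store the entire history, and emit $x_h$ with probability $\lambda_h(x_h\mid a_{<h})\,w_h/w_{h-1}$. The martingale property makes this a probability distribution.

Relative to $\lambda$, the visible history has density $\ell_h$ in the small mode and $w_h$ in the large mode. Since $(1-\varepsilon)\ell_h+\varepsilon w_h=1$, its overall law is exactly $\lambda$, which does not depend on $j$. Every policy enters the large mode with probability $\varepsilon$, so Assumption 2.1 holds with $\eta=\varepsilon$.

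It remains to check Assumption 2.2. The current state and action determine whether the next state is alive. If it is, then $\ell_h=w_h=1$, and the only possible error is a blank, which has probability $\varepsilon$ in either mode. If it is not, the only possible error is a false match. This has probability zero in the small mode and at most $2\kappa/\varepsilon\le\varepsilon$ in the large mode. Thus $\|\Delta_h\|_{h,1}\le\varepsilon$, and Lemma B.1 completes the proof. ∎
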